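# A Converse Tikhonov Theorem for Large-Signal Order Reduction with Control Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular perturbation replaces a microgrid model by a reduced-order model (ROM) and a boundary layer model (BLM), and accuracy is usually certified by examining these two models alone. This paper determines which pairs of a ROM and a BLM can certify an $O(\varepsilon)$ error for all time. We consider $C^2$ systems with bounded ROM solutions and a globally asymptotically stable BLM. The error constant may depend on bounds for the initial state, the input and the input rate, and these bounds are arbitrary. We prove that all systems with a given ROM and BLM are accurate if and only if the ROM is uniformly exponentially stable along its forced trajectories and the BLM Jacobian is Hurwitz. The necessity of the ROM condition is the main result, and it is not only a worst-case phenomenon. Suppose that this condition fails, the BLM Jacobian is Hurwitz, and an input direction enters the fast dynamics everywhere. Then almost every member of an explicit family of quadratic perturbations of the given system is inaccurate. The converse is false if $C^2$ is replaced by $C^{1,1}$. A DC microgrid with an exact accuracy threshold shows that input-to-state stability and unforced exponential stability of the ROM do not suffice.

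## I. Introduction

Inverter-based microgrids (MGs) combine slow power controllers with fast filters and current loops. Their detailed models are large and stiff, and they are driven by commands from higher control levels. Singular perturbation theory (SPT) splits such a model into a reduced-order model (ROM) and a boundary layer model (BLM). Since the commands keep changing, one wants the reduction error to remain of the order of the small parameter $\varepsilon$ for all time.

Many sufficient conditions are available. Tikhonov's theorem was extended to the infinite interval in [2], and an $O(\varepsilon)$ estimate for a ROM with an exponentially stable equilibrium is given in [3, Theorem 11.2]. In [4], the equilibrium was replaced by a trajectory with an exponentially stable linearization. Explicit bounds for contracting subsystems were derived in [5] and, with external inputs, in [6]. General conditions for uniform-in-time approximation were given in [7]. None of these results shows that its stability hypothesis is necessary.

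A weaker hypothesis is input-to-state stability (ISS). In [8], ISS of the ROM and global asymptotic stability (GAS) of the BLM were shown to give practical ISS of the full system. Ma, Wang, Yuan and Hong [1] added exponential stability of the unforced ROM and stated an all-time $O(\varepsilon)$ estimate for arbitrarily large bounded inputs. On this basis they built a large-signal order reduction (LSOR) algorithm whose stability test involves only the ROM and the BLM. Their work suggests the following question: *exactly which pairs of a ROM and a BLM certify this estimate?*

The closest converse results that we know come from shadowing theory. Lipschitz shadowing implies structural stability [9], and for $C^2$ diffeomorphisms so does Hölder shadowing with exponent greater than $1/2$ [10]. Those proofs choose the perturbation freely at each instant. That freedom is absent here, because the full model is time-invariant and receives the same input as the ROM. A fast ripple on the input does produce an adjustable perturbation. However, its size is $\varepsilon^2$ and the permitted error is $\varepsilon$, which corresponds to the critical exponent $1/2$ not covered by [10].

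This paper answers the question by resolving this critical case for SPT. The contributions are as follows.

- For $C^2$ systems with bounded ROM solutions and a GAS BLM, we give necessary and sufficient conditions for a ROM and a BLM to certify all-time $O(\varepsilon)$ accuracy (Theorem 1). Sufficiency is essentially known from [3]–[6]. Necessity is, to our knowledge, new.
- If, in addition, the BLM Jacobian is Hurwitz and an input direction enters the fast dynamics everywhere, the converse holds for almost every member of a family of quadratic perturbations of any given model. It needs accuracy only on horizons much longer than $1/\varepsilon$ (Theorem 2).
- The converse fails for $C^{1,1}$ systems. It also fails for $C^2$ systems if $\varepsilon$ is replaced by any power $\varepsilon^\theta$ with $\theta<1$ (Theorem 3).
- For a DC MG we find the exact load at which accuracy is lost. This example shows that the accuracy part of [1, Theorem 1] needs an additional hypothesis.

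Section II describes the models. Section III states and proves the theorems, Section IV contains two case studies, and Section V concludes.

## II. Large-Signal Modeling of MGs with Control Inputs

Two features of the grid-tied inverter in [1] motivate our construction.

### A. Power Calculation and Current Control

The filtered power is a slow state, and it depends quadratically on fast voltages and currents:
$$\dot P=-\omega_cP+1.5\,\omega_c(V_{od}I_{od}+V_{oq}I_{oq}).\tag{1}$$
The command $P^*$ passes through the proportional gains of the power and current controllers. It therefore enters a fast equation directly:
$$L_f\dot I_{lq}=-K_{P,C}K_{P,P}P^*+\text{terms independent of }P^*.\tag{2}$$
A ripple on the command thus excites the fast states, and a term such as (1) can rectify it into a slow drift.

### B. General Form

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^p$ be nonempty open sets, and let $n,m,p\ge1$. A *model* $\Sigma$ is a system
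$$\dot x=f(x,z,u,\varepsilon),\qquad \varepsilon\dot z=g(x,z,u,\varepsilon)\tag{3}$$
on $X\times\mathbb R^m\times U\times[0,1]$, together with a root $h$ satisfying $g(x,h(x,u),u,0)=0$. The setting of [1] is $X=\mathbb R^n$, $U=\mathbb R^p$. For $b\in\mathbb R^n$, let $\Sigma_b$ be the model with the same $g$ and $h$ and with slow equation
$$\dot x=f(x,z,u,\varepsilon)+b\,|z-h(x,u)|^2.\tag{4}$$
Norms are Euclidean, and the subscripts $x,y,u,b,\varepsilon$ on functions denote partial derivatives.

## III. Exact Accuracy Assessment of LSOR

### A. ROM and BLM

Put $y=z-h(x,u)$, and write $\tilde f,\tilde g$ for $f,g$ as functions of $(x,y,u,\varepsilon)$. The ROM and BLM are
$$\dot{\hat x}=F(\hat x,u):=\tilde f(\hat x,0,u,0),\tag{5}$$
$$d\hat y/d\tau=G(x,\hat y,u):=\tilde g(x,\hat y,u,0).\tag{6}$$
They start from $x(0)$ and $y(0)$, and $(x,u)$ is frozen at its initial value in (6). All the models $\Sigma_b$ have the same ROM and BLM. In the new coordinates, $\Sigma_b$ is
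$$\dot x=\tilde f+b|y|^2,\qquad \varepsilon\dot y=\Gamma:=\tilde g-\varepsilon h_x(\tilde f+b|y|^2)-\varepsilon h_u\dot u.\tag{7}$$
Let $H(x,u)=G_y(x,0,u)$. Along a ROM solution, let $\Phi(t,s)$ be the transition matrix of $A(t)=F_x(\hat x(t),u(t))$.

### B. Converse Accuracy Theorems

Let $X_\mu$ be the set of points of $X$ with norm at most $\mu$ and distance at least $1/\mu$ from the complement of $X$. Define $U_\mu$ likewise. Data are *of level $\mu$* if $x(0)\in X_\mu$, $|y(0)|\le\mu$, and $u:[0,\infty)\to U_\mu$ is Lipschitz with $|\dot u|\le\mu$.

*Definition 1 (Accuracy):* A model is *accurate* if for every $\mu$ there are $k,\varepsilon^*>0$ with the following property. For all $\varepsilon\in(0,\varepsilon^*]$ and all data of level $\mu$, the solution exists for $t\ge0$ and satisfies
$$|x(t)-\hat x(t)|\le k\varepsilon,\tag{8}$$
$$|z(t)-h(\hat x(t),u(t))-\hat y(t/\varepsilon)|\le k\varepsilon.\tag{9}$$

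These are the estimates considered in [1].

*Assumption 1 (Smoothness):* The functions $f,g,h$ are $C^2$.

*Assumption 2 (Boundedness of ROM):* For every $\mu$ there is $\mu'$ such that the ROM solutions with data of level $\mu$ exist and stay in $X_{\mu'}$ for all $t\ge0$.

*Assumption 3 (Stability of BLM):* The origin of (6) is GAS, uniformly for $(x,u)$ in compact subsets of $X\times U$.

Assumption 2 holds if $X=\mathbb R^n$ and the ROM is ISS. The theorems involve three further conditions.

- **(C1)** For every $\mu$ there are $M,\lambda>0$ such that $\|\Phi(t,0)\|\le Me^{-\lambda t}$ along all ROM solutions with data of level $\mu$.
- **(C2)** $H(x,u)$ is Hurwitz at every point of $X\times U$.
- **(C3)** There is $v\in\mathbb R^p$ such that $h_u(x,u)v\ne0$ at every point of $X\times U$.

*Remark 1:* For $X=\mathbb R^n$, (C1) is semiglobal incremental exponential stability. By Assumption 2, a solution can be restarted at any time within one larger level. Bounds on $\Phi(t,0)$ at every level therefore give the corresponding bounds on $\Phi(t,s)$. Under (C2) we have $h_u=-H^{-1}g_u$, so a term such as (2) implies (C3).

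**Theorem 1.** *Let $\Sigma$ satisfy Assumptions 1–3. All $C^2$ models with the same ROM and BLM as $\Sigma$ are accurate if and only if (C1) and (C2) hold.*

**Theorem 2.** *Let $\Sigma$ satisfy Assumptions 1–3, (C2) and (C3). Let $T(\varepsilon)\in(0,\infty]$ satisfy $\varepsilon T(\varepsilon)\to\infty$ as $\varepsilon\to0$. Let $\mathcal B$ be the set of $b$ for which, at every level, $\Sigma_b$ satisfies (8) on $[0,T(\varepsilon))$ for some $k$ and all small $\varepsilon$. If (C1) holds, then $\mathcal B=\mathbb R^n$. Otherwise $\mathcal B$ is contained in an affine hyperplane.*

**Theorem 3.** *Let $X=\mathbb C\cong\mathbb R^2$, $U=\mathbb R$ and $0\le\alpha\le1$. Put*
$$F=(\mathrm i-\varrho^{1+\alpha})x,\qquad \varrho=\sqrt{|x|^2+(u-1)^2},\qquad G=-y.\tag{10}$$
*This ROM is ISS and is exponentially stable when unforced, but it violates (C1). Nevertheless, every locally $C^{1,1}$ model with this ROM and BLM satisfies Definition 1 with $k\varepsilon^{1/(1+\alpha)}$ in place of $k\varepsilon$.*

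*Remark 2:* By Theorem 2, a model with (C2) and (C3) that is accurate without (C1) loses its accuracy under an arbitrarily small term (4). This term changes neither the ROM, the BLM, the root $h$, nor any first derivative of $f$ on $z=h$.

*Remark 3:* The nonlinear part of (10) is positively homogeneous of degree $2+\alpha$ in $(x,u-1)$ and is smooth away from zero. For $\alpha=0$ it is $C^{1,1}$, so Theorem 1 is false in that class. For $\alpha>0$ it is $C^2$, so no error order $\varepsilon^\theta$ with $\theta<1$ implies (C1).

### C. Proofs of the Theorems

We begin with standard estimates for the fast variable, as in the proof of Tikhonov's theorem in [3].

Assume (C2), and let $(x(t),u(t))$ move with bounded speed in a compact set. The solution $\Pi(x,u)$ of $\Pi H+H^T\Pi=-I$ is $C^1$. Differentiating $\eta^T\Pi\eta$ gives constants $C,c,c'>0$ that depend only on the compact set and have the following property. If $\|B(t)-H(x(t),u(t))\|\le c'$ and $\varepsilon$ is small, then the transition matrix $\Psi$ of $\varepsilon\dot\eta=B(t)\eta$ satisfies
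$$\|\Psi(t,s)\|\le Ce^{-2c(t-s)/\varepsilon},\qquad t\ge s.\tag{11}$$

**Lemma 1.** *Let Assumptions 1 and 3 and (C2) hold. Fix a level, a compact set $K\subset X$ and a bounded set of values of $b$. There are $c,\rho>0$ such that the following hold uniformly, for small $\varepsilon$, as long as the slow states stay in $K$. Here $\delta(t)=|y(0)|e^{-ct/\varepsilon}+\varepsilon$.*

*(a) We have $y=O(\delta)$ and $y-\hat y(t/\varepsilon)=O(\varepsilon)$.*

*(b) Suppose that two solutions, possibly with different $b$, have the same input and the same $y(0)$, with $|y(0)|\le\rho$. If $x-x'=O(\varepsilon)$, then $y-y'=O(\varepsilon\delta)$.*

*Proof:* For bounded $y$ we have $\Gamma=(H+O(|y|))y+O(\varepsilon)$. If $|y(0)|\le\rho$ and $\rho$ is small, then (11) and a continuation argument give $y=O(\delta)$. They also give exponential decay of $\hat y$.

For general $y(0)$, Assumption 3 gives a uniform time $\tau_0$ with $|\hat y(\tau_0)|\le\rho/2$. Gronwall's inequality gives $y-\hat y=O(\varepsilon)$ on $[0,\varepsilon\tau_0]$, after which the first case applies. From then on, $y-\hat y$ solves a linear equation covered by (11), with forcing
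$$G(x,\hat y,u)-G(x(0),\hat y,u(0))+O(\varepsilon)=O(t|\hat y(t/\varepsilon)|+\varepsilon)=O(\varepsilon).$$
This proves (a).

For (b), note that $\tilde g_x(x,0,u,0)=0$. On the segment between the two solutions we therefore have $\Gamma_y=H+O(\delta)$, $\Gamma_x=O(\delta)$ and $\Gamma_b=O(\varepsilon\delta^2)$. Thus $y-y'$ solves an equation covered by (11), with zero initial value and forcing $O(\varepsilon\delta)$. ∎

We also use Alekseev's formula [11]. Let $w$ be a Lipschitz curve in a compact subset of $X$, and let $\hat x(0)=w(0)$. Then
$$w(t)-\hat x(t)=\int_0^t\Phi^s(t,s)\,[\dot w(s)-F(w(s),u(s))]\,ds,\tag{12}$$
where $\Phi^s$ is taken along the ROM solution that passes through $w(s)$ at time $s$. The formula follows by differentiating the time-$t$ value of that solution with respect to $s$.

The next lemma is a version of Morris's splitting theorem for bounded cocycles [12, Theorems 2.1 and 2.2]. We prove the form that we need.

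**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that $\Phi(t,0)$, $t\ge0$, is uniformly bounded at every level and that (C1) fails. Then there are a ROM solution $(\bar x,\bar u)$ with data of some level, an integer $d\ge1$, and bounded matrices $V(t)\in\mathbb R^{n\times d}$, $W(t)\in\mathbb R^{d\times n}$ such that, for $t\ge s\ge0$,*
$$\dot V=AV,\quad \dot W=-WA,\quad WV=I,\quad \|\Phi(t,s)-V(t)W(s)\|\le Ce^{-\lambda(t-s)}\tag{13}$$
*with some $C,\lambda>0$.*

*Proof:* Take a level at which (C1) fails. Let $\Omega$ consist of all forward time translates of its solution–input pairs, and let $M\ge1$ bound $\Phi$ on $\Omega$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, with $\sigma_{n+1}=0$, and put
$$a_l(t)=\sup_\Omega\|\wedge^l\Phi(t,0)\|=\sup_\Omega\sigma_1\cdots\sigma_l.$$
Each $a_l$ is bounded and submultiplicative. Hence either $a_l\ge1$ everywhere or $a_l$ decays exponentially. The first case holds for $l=1$. Let $d$ be the largest index for which it holds.

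For each integer $j$, choose a pair with $\|\wedge^d\Phi(2j,0)\|\ge1/2$. Then $\|\wedge^d\Phi(t,s)\|\ge1/(2M^{2d})$ for $0\le s\le t\le2j$. Translate by $j$ and apply the Arzelà–Ascoli theorem. This gives a pair $(\bar x,\bar u)$ on $\mathbb R$ such that, for all $s\le t$,
$$\|\Phi(t,s)\|\le M,\qquad\sigma_d(\Phi(t,s))\ge1/C,\qquad\sigma_{d+1}(\Phi(t,s))\le Ce^{-\lambda(t-s)}.$$

Along a subsequence, $\Phi(0,-j)\to B_-$ and $\Phi(j,0)\to B_+$. The matrices $B_-$, $B_+$ and $B_+B_-=\lim\Phi(j,-j)$ all have rank $d$. Hence $\mathbb R^n=\operatorname{im}B_-\oplus\ker B_+$. Choose $V(0)$ with image $\operatorname{im}B_-$, and choose $W(0)=RB_+$ with $R$ such that $W(0)V(0)=I$. Set
$$V(t)=\Phi(t,0)V(0),\qquad W(t)=W(0)\Phi(0,t)=R\lim_j\Phi(j,t).$$
Both are bounded for $t\ge0$.

Let $w\in\ker W(s)$ be a unit vector and put $\sigma=\sigma_{d+1}(\Phi(t,s))$. By the min–max principle, some unit vector $e=V(s)\xi+\beta w$ satisfies $|\Phi(t,s)e|\le\sigma$. Applying $W(t)$ gives $\xi=O(\sigma)$. Thus $|\beta|\ge1-O(\sigma)$ and $\beta\Phi(t,s)w=O(\sigma)$. Together with $\|\Phi\|\le M$, this gives $\Phi(t,s)w=O(\sigma)$. Since $I-V(s)W(s)$ is a bounded projection onto $\ker W(s)$, (13) follows. ∎

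**Lemma 3.** *A homogeneous quadratic vector field $q$ on $\mathbb R^d$ vanishes if its time-one map is everywhere defined and globally Lipschitz.*

*Proof:* By homogeneity, the flow satisfies $\varphi_s(\xi)=s^{-1}\varphi_1(s\xi)$ for every real $s\ne0$. It is therefore complete, and all the maps $\varphi_s$, $s\in\mathbb R$, have a common Lipschitz constant. Differentiate $\varphi_s(\beta\xi)=\beta\varphi_{\beta s}(\xi)$ at $\beta=1$ and use $q(\varphi_s(\xi))=D\varphi_s(\xi)q(\xi)$. The result is
$$s\,q(\xi)=\xi-D\varphi_s(\xi)^{-1}\varphi_s(\xi).$$
The right side is bounded in $s$, so $q(\xi)=0$. ∎

***Proof of sufficiency in Theorem 1:*** Fix $\mu$ and take $K=X_{2\mu'}$, which contains a neighborhood of $X_{\mu'}$. While $x\in K$, Lemma 1 gives $\dot x-F(x,u)=O(\delta)$. By (12) and (C1),
$$|x-\hat x|\le C\int_0^te^{-\lambda(t-s)}\delta(s)\,ds=O(\varepsilon).$$
For small $\varepsilon$, $x$ therefore never leaves $K$, and (8) holds. The expression in (9) equals $(y-\hat y)+h(x,u)-h(\hat x,u)$, which is $O(\varepsilon)$. ∎

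***Proof of Theorem 2:*** The first assertion follows from the sufficiency just proved. For the second, suppose that (C1) fails and that $\mathcal B$ contains affinely independent points $b_0,\dots,b_n$. We derive a contradiction.

*Step 1: The initial layer shows that $\Phi$ is bounded.* Fix a level $\mu$, and decrease $\rho$ in Lemma 1 so that $\rho\le\mu$. Take data of this level with $|y(0)|=\rho$, and fix $t_1>0$. Let $w$ be the difference between the slow states of $\Sigma_{b_i}$ and $\Sigma_{b_0}$. For small $\varepsilon$ we have $|w|\le2k\varepsilon$ on $[0,t_1]$, and Lemma 1 gives
$$\dot w=Aw+(b_i-b_0)|\hat y(t/\varepsilon)|^2+O(\varepsilon\delta),\qquad w(0)=0.$$
Since $\int_0^{t_1}\delta\,dt=O(\varepsilon)$,
$$\lim_{\varepsilon\to0}\frac{w(t_1)}{\varepsilon}=\Phi(t_1,0)(b_i-b_0)\int_0^\infty|\hat y|^2d\tau.$$
The integral has a positive lower bound depending only on the level, because $|G|\le C|y|$ on compact sets. The vectors $b_i-b_0$ span $\mathbb R^n$, and $k$ does not depend on $t_1$. Hence $\Phi$ is uniformly bounded at every level.

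Take $\bar x,\bar u,V,W$ from Lemma 2. From now on, coefficients without arguments are evaluated at $(\bar x(t),0,\bar u(t),0)$.

*Step 2: Averaging on long windows.* Define the bounded family of quadratic fields
$$Q(t)(\zeta)=\tfrac12WF_{xx}[V\zeta,V\zeta].$$
Consider all weak-\* limits in $L^\infty(0,1)$ of sequences $s\mapsto Q(t_j+T_js)$ with $t_j\ge0$ and $T_j\to\infty$. This set is nonempty. It is closed, because the topology is metrizable on bounded sets. If it contains $\bar Q$, then it contains $s\mapsto\bar Q(s_0+\beta s)$ whenever $[s_0,s_0+\beta]\subset[0,1]$ and $\beta>0$. Letting $\beta\to0$ at a Lebesgue point $s_0$ shows that it contains a constant $q$. Fix windows $[t_j,t_j+T_j]$ that give this limit.

For a constant $L>0$, put $\varepsilon=L/T_j$. Then $T_j<T(\varepsilon)$ for large $j$. Move the time origin to $t_j$ and write $s=\varepsilon t\in[0,L]$. Below, $O$ and $o$ refer to $j\to\infty$, uniformly on the window, with all other parameters fixed.

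Suppose that a uniformly bounded sequence of functions $e$ satisfies $e(0)=V(0)\xi+o(1)$ and
$$\dot e=Ae+\varepsilon\left(\tfrac12F_{xx}[e,e]+Ne+D\right)+o(\varepsilon),\tag{14}$$
where $N(t)$ and $D(t)$ are uniformly bounded. Pass to a subsequence on which $WNV$ and $WD$, as functions of $s$, have weak-\* limits $\bar N$ and $\bar D$. We claim that $We$ converges uniformly on $[0,L]$ to the solution of
$$d\zeta/ds=q(\zeta)+\bar N\zeta+\bar D,\qquad\zeta(0)=\xi.\tag{15}$$

Indeed, (13) and variation of constants give $e=VWe+o(1)$. Therefore
$$\frac{d(We)}{ds}=Q(We)+WNV\,(We)+WD+o(1).$$
The functions $We$ are equi-Lipschitz in $s$. Each uniform limit point satisfies the integral form of (15), and uniqueness for (15) proves the claim.

*Step 3: The quadratic term vanishes.* Take $L=1$. Start the ROM from $\bar x(0)+\varepsilon V(0)\xi$ with input $\bar u$, and put $e=(\hat x-\bar x)/\varepsilon$. By Step 1, $e$ is bounded. Moreover, for any fixed $\xi,\xi'$ and large $j$, the corresponding functions differ by at most $C|\xi-\xi'|$, with $C$ independent of $\xi,\xi'$.

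Taylor's formula gives (14) with $N=0$ and $D=0$. The time-one map of $q$ is therefore everywhere defined and globally Lipschitz. Lemma 3 gives $q=0$.

*Step 4: Response of the ROM to a ripple.* Let $W_1$ be the first row of $W$. Its norm is bounded below because $WV=I$. Hence $\max_i|W_1(t)(b_i-b_0)|$ is bounded below. Pass to a subsequence and, if necessary, change the signs of both $V$ and $W$. We can then fix $i$ so that
$$\psi=W_1(b_i-b_0)\quad\text{satisfies}\quad\frac1{T_j}\int_0^{T_j}\psi_+^3\,dt\ge c_0>0,$$
where $\psi_+=\max(\psi,0)$. The function $\psi$ is bounded and Lipschitz. For a constant $\nu>0$, apply the input
$$u=\bar u+\varepsilon a(t)\sin(t/\varepsilon)\,v,\qquad a=\nu\psi_+.\tag{16}$$

We use the initial values $x(0)=\bar x(0)+\varepsilon V(0)\xi$ and $y(0)=0$. For any fixed $L,\xi$ and large $j$, these data belong to a level that depends only on $\nu$. Let $k$ be a constant in (8) at this level for both $b_0$ and $b_i$. Thus $k$ *is independent of $L$ and $\xi$.*

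Let $\hat x^\xi$ be the ROM solution with these data. The curve
$$w=\bar x-\varepsilon^2a\cos(t/\varepsilon)F_uv$$
satisfies $\dot w-F(w,u)=O(\varepsilon^2)$. By Step 1 and (12), $e=(\hat x^\xi-w)/\varepsilon$ is bounded on the window. It satisfies (14) with
$$N=a\sin(t/\varepsilon)F_{xu}[\,\cdot\,,v],\qquad D=\varepsilon^{-2}\left(F(w,u)-\dot w\right).$$
In $WNV$, the factor multiplying the sine is bounded and uniformly continuous in $t$. Hence $\bar N=0$. Since $q=0$ and $D$ does not depend on $\xi$, (15) gives
$$W(\hat x^\xi-\hat x^0)/\varepsilon\to\xi\quad\text{uniformly}.\tag{17}$$

*Step 5: Response of the full models.* Let $(x^0,y^0)$ solve $\Sigma_{b_0}$ with $\xi=0$. Let $(x,y)$ solve $\Sigma_b$ with arbitrary $\xi$ and $b\in\{b_0,b_i\}$. Put
$$e=\frac{x-x^0}{\varepsilon},\qquad\theta=\frac{y^0}{\varepsilon},\qquad\eta=\frac{y-y^0}{\varepsilon^2}.$$
By (8),
$$\left|e-(\hat x^\xi-\hat x^0)/\varepsilon\right|\le2k.\tag{18}$$
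Both slow states are within $O(\varepsilon)$ of $\bar x$. Thus $e$ is bounded, and Lemma 1 shows that $\theta$ and $\eta$ are bounded.

A superscript $0$ on a derivative will denote evaluation along $(x^0,y^0,u,\varepsilon)$ with $b=b_0$. We have $\tilde f_x^0=A+\varepsilon N_0$ and $\Gamma_x^0=\varepsilon J$, with $N_0$ and $J$ bounded. Subtracting the two copies of (7) gives
$$\dot e=Ae+\varepsilon\left(\tfrac12F_{xx}[e,e]+N_0e+\tilde f_y^0\eta+(b-b_0)|\theta|^2\right)+o(\varepsilon),$$
$$\varepsilon\dot\eta=H\eta+Je+o(1).$$
For the second equation we used that $\Gamma_x/\varepsilon$, at $y=y^0$, has a modulus of continuity in $x$ that is uniform in $t$ and $j$. This follows from Assumption 1 and the identity
$$\varepsilon^{-1}\tilde g_x(x,\varepsilon\theta,u,\varepsilon)=\int_0^1(\tilde g_{xy}\theta+\tilde g_{x\varepsilon})(x,\beta\varepsilon\theta,u,\beta\varepsilon)\,d\beta.$$

Define the matrix $Z$ by $\varepsilon\dot Z=HZ+J$ and $Z(0)=0$. It is bounded by (11). Since $\dot e$ is bounded, (11) also gives $\eta=Ze+o(1)$. Hence $e$ satisfies (14) with
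$$N=N_0+\tilde f_y^0Z,\qquad D=(b-b_0)|\theta|^2,$$
and this $N$ depends on neither $\xi$ nor $b$.

Along a subsequence, the limit satisfies $d\zeta/ds=\bar N\zeta+\bar D$. By (17) and (18),
$$|\zeta(s)-\xi|\le2k\sup\|W\|.$$
For $b=b_0$ we have $\bar D=0$, so $\zeta(s)-\xi$ is linear in $\xi$. It is bounded on all of $\mathbb R^d$, and so it vanishes. Thus $\bar N=0$. Taking $b=b_i$ and $\xi=0$ now gives
$$\lim_j\ \varepsilon\int_0^{T_j}\psi|\theta|^2dt\le2k\sup\|W\|.\tag{19}$$

*Step 6: The rectified ripple violates (19).* By (7) and (16),
$$\varepsilon\dot\theta=H\theta+(\tilde g_\varepsilon-h_xF-h_u\dot{\bar u})-a\cos(t/\varepsilon)h_uv+o(1).$$
The term in parentheses is bounded independently of $\nu$ and $L$. Put $r=(H-\mathrm iI)^{-1}h_uv$. This function is bounded and Lipschitz in $t$, and (C3) gives $|r|\ge r_0>0$. Substitution and (11) show that, for large $j$,
$$\theta=a\operatorname{Re}(re^{\mathrm it/\varepsilon})+\chi,\qquad|\chi|\le C_1(1+\nu e^{-ct/\varepsilon}),$$
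where $C_1$ is independent of $\nu$ and $L$.

Since $a=0$ wherever $\psi\le0$,
$$\psi|\theta|^2\ge\tfrac12\nu^2\psi_+^3\,|\operatorname{Re}(re^{\mathrm it/\varepsilon})|^2-|\psi||\chi|^2.$$
The squared real part equals $|r|^2/2$ plus a rapidly oscillating term with Lipschitz amplitude, which averages to zero. Therefore
$$\liminf_j\ \varepsilon\int_0^{T_j}\psi|\theta|^2dt\ge L\left(\tfrac14\nu^2c_0r_0^2-C_1^2\sup|\psi|\right).\tag{20}$$
First choose $\nu$ so that the factor in parentheses is at least $1$. This fixes $k$. Then choose $L>2k\sup\|W\|$. With these choices, (20) contradicts (19). ∎

***Proof of necessity in Theorem 1:*** For $\gamma\in\mathbb R^m$, consider the model
$$f=F(x,u),\qquad g=G(x,z-\gamma u_1,u),\qquad h=\gamma u_1.$$
It is $C^2$ and has the given ROM and BLM, so it is accurate by hypothesis. It satisfies $x=\hat x$ and $\varepsilon\dot y=G-\varepsilon\gamma\dot u_1$. For $y(0)=0$, (9) says that $|y|\le k\varepsilon$.

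Suppose that $H_0=H(x_0,u_0)$ is not Hurwitz. By Assumption 3 it has an eigenvalue $\mathrm i\omega$ with $\omega\in\mathbb R$. Let $\ell$ be a corresponding left eigenvector, and choose $\gamma$ with $\ell\gamma\ne0$.

Start at $(x_0,u_0)$ with $y(0)=0$. Apply $\dot u_1=\cos(\omega t/\varepsilon)$ on $[0,\varepsilon\tau_1]$, and otherwise hold the input constant. For small $\varepsilon$, these data belong to a level independent of $\tau_1$. On $[0,\tau_1]$, the function $y(\varepsilon\tau)/\varepsilon$ converges to the solution of
$$d\theta/d\tau=H_0\theta-\gamma\cos\omega\tau,\qquad\theta(0)=0.$$
Hence $|\theta(\tau_1)|\le k$ for every $\tau_1$. But
$$|\ell\theta(\tau_1)|=|\ell\gamma|\left|\int_0^{\tau_1}e^{-\mathrm i\omega\tau}\cos\omega\tau\,d\tau\right|\to\infty.$$
This contradiction proves (C2).

For $\gamma\ne0$, the same model satisfies (C3), and all its perturbations (4) are accurate by hypothesis. Theorem 2 now gives (C1). ∎

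***Proof of Theorem 3:*** We have $d|\hat x|/dt\le-|\hat x|^{2+\alpha}$ for every input, and $d|\hat x|/dt\le-|\hat x|$ for $u=0$. This proves the stability claims. Along $(\hat x,u)\equiv(0,1)$ we have $\Phi(t,0)=e^{\mathrm it}$, so (C1) fails.

Fix a model and a level $\mu$, and work on an interval on which $|x|,|y|\le\mu+1$. Since $\varepsilon\dot y=-y+O(\varepsilon)$, we have $y=\hat y+O(\varepsilon)=O(\delta)$, where now $\delta=e^{-t/\varepsilon}+\varepsilon$.

Let $B,f_0,g_0$ be the values of $\tilde f_y,\tilde f_\varepsilon,\tilde g_\varepsilon$ at $(0,0,1,0)$. The first derivatives are locally Lipschitz, so
$$\tilde f=F+By+\varepsilon f_0+O(\delta\varrho+\delta^2),\qquad\tilde g=-y+\varepsilon g_0+O(\delta\varrho+\delta^2).$$
Define
$$w=x+\varepsilon B(z-h(0,1))-\mathrm i\varepsilon(f_0+Bg_0).$$
Then $w-x=O(\varepsilon)$ and $\dot w=\tilde f+B\tilde g$. Using $F_x=\mathrm i+O(\varrho)$ and $z-h(0,1)=O(\varrho+\delta)$, we obtain
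$$\dot w=F(w,u)+O\left(\varepsilon\varrho(w,u)+\varepsilon^2+e^{-t/\varepsilon}\right).$$

Put $E=|w-\hat x|$ and $S=\varrho(w,u)+\varrho(\hat x,u)\ge E$. Let $\kappa,\hat\kappa$ be the values of $\varrho^{1+\alpha}$ at $w$ and $\hat x$. Then
$$\langle\kappa w-\hat\kappa\hat x,w-\hat x\rangle=\tfrac12(\kappa+\hat\kappa)E^2+\tfrac12(\kappa-\hat\kappa)(|w|^2-|\hat x|^2)\ge\tfrac14SE^{2+\alpha}.$$
Hence, for some $C\ge1$ and almost all $t$,
$$\dot E\le-\tfrac14SE^{1+\alpha}+C(\varepsilon S+\varepsilon^2+e^{-t/\varepsilon}).$$
Whenever $E^{1+\alpha}\ge8C\varepsilon$, we have $S\ge\varepsilon$, and so $\dot E\le Ce^{-t/\varepsilon}$. Since $E(0)=O(\varepsilon)$, it follows that $E=O(\varepsilon^{1/(1+\alpha)})$. For small $\varepsilon$, the interval therefore extends to $[0,\infty)$, and both estimates follow. ∎

### D. LSOR with an Exact Accuracy Test

Theorem 1 gives the following replacement for the stability test in [1]. It lists the conditions to be verified and is not claimed to be a finite decision procedure.

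> **Algorithm 1: Accuracy assessment from the ROM and BLM**
> 1. Select the fast states and the operating sets $X$ and $U$.
> 2. Derive (5) and (6), and verify Assumptions 1–3.
> 3. If (C1) and (C2) hold, accept the reduction for sufficiently small $\varepsilon$.
> 4. If either fails, no test based only on this ROM and BLM can certify Definition 1 for $C^2$ models. Change the partition or shrink the operating sets.

*Remark 4:* The ROM hypothesis of [1] implies (C1) for small inputs. Let $X=\mathbb R^n$, and let the $C^2$ ROM be ISS with an exponentially stable unforced origin. Then $F_x(0,0)$ is Hurwitz. If $U$ is a small ball about zero, ISS keeps $A(t)$ close to $F_x(0,0)$ after a time that depends only on the level. A quadratic Lyapunov function for this matrix then gives (C1). A restriction of this kind is implicit in the proof in [1], where the constant $\ell_a$ must be positive.

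## IV. Case Study

### A. Exact Load Threshold of a DC MG

Consider a bus with normalized voltage $x$, fed through a resistance from a source of voltage $4$. A converter with a fast current loop draws the current $z$ under the power command $u$:
$$\dot x=4-x-z,\qquad\varepsilon\dot z=\frac{ux}{x^2+1/2}-z.\tag{21}$$
The load draws nearly constant power at high voltage and is resistive at low voltage.

The BLM is $d\hat y/d\tau=-\hat y$, and
$$F(x,u)=4-x-\frac{ux}{x^2+1/2},\qquad F\left(x,\tfrac92\right)=\frac{(x-1)^2(2-x)}{x^2+1/2}.\tag{22}$$
The load term is at most $|u|/\sqrt2$ in absolute value. In the coordinate $x-4$, the ROM is therefore ISS, and it is globally exponentially stable when unforced. The assumptions of [1] thus hold, with their growth bounds read on bounded sets, as the inverter model in [1] also requires.

We show that *for $X=\mathbb R$ and $U=(0,u_{\max})$, the model (21) is accurate if and only if $u_{\max}\le9/2$.*

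Let $0\le u\le u'<9/2$. Since $F$ is affine in $u$, (22) gives $F\ge2(1-2u'/9)>0$ for $x\le2$. Solutions of a given level therefore enter $[2,\infty)$ in bounded time and stay there. On this half-line,
$$F_x=-1+u\,\frac{x^2-1/2}{(x^2+1/2)^2}\le-1+\frac92\cdot\frac{14}{81}=-\frac29.$$
Hence (C1) holds when $u_{\max}\le9/2$, and Theorem 1 gives accuracy.

If $u_{\max}>9/2$, take $u\equiv9/2$, $x(0)=1$ and $z(0)=2$. The ROM remains at $\hat x=1$. Eliminating $z$ from (21) gives
$$\varepsilon\ddot x+(1+\varepsilon)\dot x=F(x,9/2),\qquad\dot x(0)=1.$$
The right side is nonnegative on $[1,2]$, so $\dot x>0$ while $x$ remains in this interval. If $\sup x<2$, then $x$ increases to a limit in $(1,2)$. The equation then forces $\dot x$ to a positive limit, which is impossible. Therefore
$$\sup_{t\ge0}|x(t)-\hat x(t)|\ge1\qquad\text{for every }\varepsilon>0.$$

So the accuracy estimate of [1, Theorem 1] does not follow from its assumptions for large inputs. The practical ISS result of [8] is unaffected.

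### B. A Marginal Mode under Command Ripple

The mechanism of Theorem 2 appears in the scalar model
$$\dot x=-x^3-(u-1)^2x+b(z-u)^2,\qquad\varepsilon\dot z=u-z.\tag{23}$$
Any two ROM solutions with the same input converge to each other, but (C1) fails at $(x,u)=(0,1)$. For $b=0$ the slow error is zero.

Let $b\ne0$, $x(0)=0$, $z(0)=1$ and $u=1+\varepsilon\sin(t/\varepsilon)$. Then $\hat x=0$, and the time average of $(z-u)^2$ is $\varepsilon^2/4$. With $E=\sup|x|$, averaging (23) over time gives
$$|b|\varepsilon^2/4\le E^3+\varepsilon^2E.$$
For small $\varepsilon$, the error is therefore at least a positive multiple of $\varepsilon^{2/3}$.

This model also shows that three parts of Theorem 2 are sharp.

1. Since $F_x\le0$, the slow error is at most $|b|\int_0^t|y|^2ds=O(\varepsilon+\varepsilon^2t)$. Thus (8) holds for every $b$ on each horizon $L/\varepsilon$, so the theorem does not extend to such horizons.
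2. Replace the fast equation by $\varepsilon\dot z=-z$ and the coupling by $bz^2$. The same bound gives an $O(\varepsilon)$ error for all time and all $b$, so (C3) cannot be dropped.
3. Append the slow equations $\dot x_l=-x_l$, $l=2,\dots,n$, to (23). Every $b$ with first component zero then belongs to $\mathcal B$, so $\mathcal B$ can be a whole hyperplane.

## V. Conclusion

For $C^2$ systems with bounded ROM solutions and a GAS BLM, this paper has determined when the ROM and BLM certify an all-time $O(\varepsilon)$ error under inputs of arbitrary bounded amplitude and rate. The ROM must be uniformly exponentially stable along its forced trajectories, and the BLM Jacobian must be Hurwitz. When the second condition holds and an input direction enters the fast dynamics everywhere, failure of the first makes almost every model in the family (4) inaccurate. The converse fails in the class $C^{1,1}$, and it fails for every lower power of $\varepsilon$. A large-signal accuracy test for MGs based on the ROM and BLM must therefore examine the forced ROM over the whole command range.
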